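# Regret lower bounds for Monte Carlo Policy Gradient with few phases

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Policy gradient methods in Reinforcement Learning (RL) usually run in phases. A phase deploys a policy, collects a batch of episodes, and ends with an update. The episodes of a phase can run in parallel, so the number of phases measures the sequential cost of learning. In REINFORCE [Williams 1992] and its relatives, the update depends only on the visited state-action pairs and the returns that followed them. We call any algorithm restricted to this data a *Monte Carlo algorithm*.

Dim and Mansour analyze three such algorithms in tabular Markov Decision Processes (MDPs) with horizon $H$. Over $K$ episodes, they obtain regret $\widetilde O(K^{5/6})$ for direct parameterization, up to a distribution mismatch coefficient. For softmax parameterization they obtain $\widetilde O(K^{2/3})$ with random starts and $\widetilde O(K^{3/4})$ with resets. These algorithms use about $K^{1/3}$, $K^{1/3}$ and $K^{1/4}$ phases, respectively.

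We determine how far the regret exponent and the number of phases can be improved together. Let
$$\alpha_B=\frac{1}{2-2^{1-B}}.$$
Fix $H$, the number of phases $N$, and a large enough number of states, polynomial in $N$ and $H$. Then the best worst-case regret of a Monte Carlo algorithm has exponent exactly $\alpha_{\lceil N/H\rceil}$ in $K$.

| Number of phases | $1,\dots,H$ | $H+1,\dots,2H$ | $2H+1,\dots,3H$ | $3H+1,\dots,4H$ |
|---|---|---|---|---|
| Optimal exponent | $1$ | $2/3$ | $4/7$ | $8/15$ |

Our MDPs have an initial state distribution and random rewards. The results are as follows.

- Every Monte Carlo algorithm with $N$ phases has regret at least $(NH)^{-O(H)}K^{\alpha_{\lceil N/H\rceil}}$, up to a constant, on some two-action MDP. The algorithm may be randomized, adapt its phase lengths, and use resets. The bound also holds with random starts of any fixed probability $\lambda<1$.
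- With random starts, natural policy gradient with growing batches and step sizes attains this exponent, with a polynomial prefactor. Without random starts or resets, an elimination algorithm attains it, with a prefactor exponential in $H$.
- Consequently, for fixed $H$, regret $\widetilde O(\mathrm{poly}(|S|)\sqrt K)$ takes $(1+o(1))H\log_2\log_2K$ phases. With random starts, an algorithm that observes transitions needs only $\lceil\log_2\log_2K\rceil$.

Exploration plays no role in the lower bound, since every policy visits the states of our MDPs almost uniformly. The obstacle is that a return measures an action under the *current* continuation policy. We show that on our instances a batch of any size can be simulated from exact action values and occupancy measures. These quantities reveal the optimal policy only one level at a time. The resulting sweep of $H$ phases must be repeated at every scale of accuracy.

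### 1.1 Related Works

**Batched bandits:** Perchet et al. (2016) and Gao et al. (2019) show that the optimal regret exponent with $N$ batches is $\alpha_N$. The latter work allows adaptive batch sizes. This corresponds to $H=1$ in our result, and we use their time grid and their change of measure for the early batches.

**RL with few batches:** Qiao et al. (2022) obtain $\sqrt K$ regret with $O(H\log\log K)$ batches, using an estimated model.

Zhang et al. (2022) is the closest work. They reduce the number of batches to $O(H+\log\log K)$ and prove a lower bound of $\Omega(H/\log_{|A|}K+\log\log K)$. Their upper bound shows that the product $H\log\log K$ is not a lower bound for general algorithms. We show that it is one for Monte Carlo algorithms, for each fixed $H$ and large $K$.

Huang et al. (2022) prove horizon-dependent lower bounds on the number of deployments in linear MDPs. There, as in Zhang et al. (2022), the horizon enters through states that are hard to reach.

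**Lower bounds for policy gradient:** Johnson et al. (2023) and Barua and Khodadadian (2026) give iteration lower bounds for exact policy mirror descent and exact natural policy gradient, respectively. These concern specific update rules.

Paczolay et al. (2026) bound the sample complexity of first-order policy optimization from reward and score feedback. Cheikhi and Russo (2023) compare the statistical errors of Monte Carlo and temporal difference evaluation. The resource we study is the number of phases.

**Techniques:** We use the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). See Simchowitz et al. (2018) for query lower bounds with Gaussian matrices. Our query game is modeled on pointer chasing [Nisan and Wigderson 1993]. It uses a sawtooth function, as in the depth separations of Telgarsky (2016), and a sample compression argument [Littlestone and Warmuth 1986]. The simulation of a batch uses a second moment formula for the broken sample problem [Bai and Hsing 2005, Jiao et al. 2025].

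## 2 Model

An MDP has a levelled state space $S=S_0\cup\dots\cup S_{H-1}$, an action set $A$ with $|A|\ge2$, and an initial distribution $\mu_0$ on $S_0$. The transition function $P$ leads from each level to the next, and an episode ends after level $H-1$. Rewards are random variables in $[0,1]$. For a policy $\pi$, we write $V^\pi$ and $Q^\pi$ for its value functions and $d^\pi_s$ for the probability of visiting $s$ from $\mu_0$. The optimal value functions are $V^*$ and $Q^*$.

**Starts and resets:** Fix $\lambda\in[0,1)$. With probability $1-\lambda$, a *regular* episode starts from $\mu_0$. With probability $\lambda$ it has a *random start*, meaning that its first state-action pair is uniform on $S\times A$. Let $V^\pi(\mu)$ be the expected return of a regular episode. A *reset* episode starts from a pair drawn from a distribution chosen by the algorithm, and is credited with return $0$. This covers the three sampling settings of Dim and Mansour.

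**Definition 2.1** *A regular episode run with policy $\pi$ costs $V^*(\mu)-V^\pi(\mu)$, and a reset episode costs $V^*(\mu)$. The regret is the total cost of the $K$ episodes.*

Since $Q^*\ge Q^\pi\ge0$, every episode run with $\pi$ costs at least
$$(1-\lambda)\big(V^*(\mu_0)-V^\pi(\mu_0)\big).\tag{1}$$

**Phases:** The $K$ episodes are divided into $N$ phases, some of which may be empty. At the start of a phase the algorithm chooses at most $p$ *batches*. A batch specifies a policy, the numbers of regular and reset episodes, and a reset distribution. The usual case is $p=1$, which is all that our upper bounds use.

The *tag* of an episode consists of its batch, its kind of start ($\mu_0$, random, or reset), and its starting level. Each batch has at most $3H$ tags. Every step of every episode produces a *record* $(\text{tag},s,a,Y)$, where $Y$ is the sum of the rewards from that step onward.

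**Definition 2.2** *A Monte Carlo algorithm receives the multiset of the records of each phase when that phase ends. Its choices are arbitrary, possibly randomized, functions of the multisets received so far.*

All three algorithms of Dim and Mansour are of this form. So are REINFORCE with a baseline fitted to returns, and trust region or proximal updates with Monte Carlo advantages, under any parameterization. The records do not say which step followed which. The definition therefore excludes temporal difference critics and transition counting.

**Notations:** Let $B=\lceil N/H\rceil$ and $T_b=K^{\alpha_B(2-2^{1-b})}$ for $0\le b\le B$. Then
$$T_0=1,\qquad T_B=K,\qquad T_b/\sqrt{T_{b-1}}=K^{\alpha_B}.\tag{2}$$
We write $\circ$ for the coordinatewise product, $\Pi_L$ for the orthogonal projection onto $L$, and $x_+=\max(x,0)$.

## 3 Lower bound

The hard MDP consists of $B$ disjoint gadgets. The rewards in gadget $b$ vary at scale $T_{b-1}^{-1/2}$, so they are invisible during the first $T_{b-1}$ episodes. Once they become visible, the gadget takes $H$ more phases to solve.

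**Theorem 3.1** *Let $N,H,p,K\ge1$, $\lambda\in[0,1)$ and $q=100NHp$. For every Monte Carlo algorithm with $N$ phases and at most $p$ batches per phase, there is an MDP with horizon $H$, two actions and at most $q^{11}$ states on which, with probability at least $1/2$,*
$$\mathit{Regret}\ \ge\ (1-\lambda)\,q^{-66H}\,K^{\alpha_{\lceil N/H\rceil}}.$$
*In this MDP, $d^\pi_s\le2d^{\pi'}_s$ for all policies $\pi,\pi'$ and all states $s$.*

In particular, the mismatch coefficient $D_\rho$ of Dim and Mansour is at most $2$ on these instances.

**Corollary 3.2** *Fix $H,p,c$ and $\lambda<1$. Suppose a Monte Carlo algorithm with $N=N(K)$ phases has expected regret at most $(|S|\log K)^c\sqrt K$ on all two-action MDPs of horizon $H$, for all large $K$. Then $N\ge(1-o(1))H\log_2\log_2K$.*

Throughout this section,
$$W=2q^3,\qquad R=40W^2,\qquad n=2RW+2,\qquad\kappa=n^{-4}.$$
The lemmas and the corollary are proved in Appendix A.

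### 3.1 A query game

Let $G=(G_0,\dots,G_{H-1})$ be independent $W\times W$ matrices with independent standard Gaussian entries. Let $\varphi(x)=40\,\mathrm{dist}(x,2\mathbb Z)$, applied coordinatewise to vectors. With $e_1$ the first basis vector, define
$$y^*_H=e_1,\qquad x^*_h=G_hy^*_{h+1},\qquad y^*_h=\varphi(x^*_h).$$

A *guess* $g=(\beta_h,\gamma_h)_{h<H}$ is a sequence of pairs of vectors in $\mathbb R^W$. It replaces $\varphi$ by affine maps:
$$y^g_H=e_1,\qquad x^g_h=G_hy^g_{h+1},\qquad y^g_h=\beta_h+\gamma_h\circ x^g_h.$$
The guess is *winning* if $\|\varphi(x^*_0)-\beta_0-\gamma_0\circ x^*_0\|_\infty\le1$.

A randomized player accesses $G$ through two operations, which it may interleave adaptively.

- A *left query* submits $u\in\mathbb R^W$ and a level $h$, and returns $u^\top G_h$. The player has at most $q$ left queries per level.
- A *round* submits at most $p$ guesses simultaneously, and returns all their vectors $x^g_h$. The player has at most $H-1$ rounds.

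At the end, the player outputs at most $q$ guesses.

**Lemma 3.3** *For every player, the probability that some output is winning is at most $2^{-q}$.*

The proof shows that after $H-h$ rounds, $y^*_h$ is still far from the span of the vectors $y^g_h$ produced so far. This leaves Gaussian uncertainty in $x^*_{h-1}$, and affine maps cannot follow the sawtooth across that uncertainty.

### 3.2 The hard MDP

Call $G$ *bounded* if all its entries lie in $[-W,W]$. This fails with probability at most $2HW^2e^{-W^2/2}\le1/2$. Let $c_{-R}=40$ and $c_k=80(-1)^k$ for $-R<k<R$. Since $R$ is even, comparing slopes gives
$$\varphi(x)=\sum_{k=-R}^{R-1}c_k(x-k)_+\qquad\text{for }|x|\le R.\tag{3}$$

For bounded $G$ and $\varepsilon\in(0,1]$ we define a *gadget* with actions $\{0,1\}$. Each level has $n$ states: two special states $\oplus$ and $\ominus$, and the integer pairs $(j,k)$ with $1\le j\le W$ and $-R\le k<R$.

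**Transitions:** From level $h<H-1$, let $P(s'|s,a)=1/n+\kappa\Gamma_h(s'|s,a)$, where
$$\Gamma_h\big((i,l)\mid(j,k),1\big)=G_h(j,i)\,c_l,\qquad\Gamma_h\big(\oplus\mid(j,k),1\big)=-k,\qquad\Gamma_h(\oplus\mid\oplus,a)=1.$$
The entry $\Gamma_h(\ominus|s,a)$ makes each row sum to zero, and all remaining entries are zero. We have $|\Gamma_h|\le160RW^2+R\le n^2$ entrywise. Hence $P$ is a transition function and
$$1-1/n\ \le\ nP(s'|s,a)\ \le\ 1+1/n.\tag{4}$$

**Rewards:** For $x\in\mathbb R^W$, let $f_x((j,k),1)=x(j)-k$ and $f_x(\oplus,a)=1$, and let $f_x=0$ on all other pairs. Rewards are zero before level $H-1$. At that level the reward is Bernoulli with mean
$$\tfrac12+\varepsilon\kappa f_{G_{H-1}e_1}(s,a),$$
which is within $\varepsilon/n$ of $1/2$.

A policy $\pi$, with decision rule $\pi_h$ at level $h$, determines a guess $g(\pi)$ by
$$\gamma_h(j)=\sum_kc_k\,\pi_h(1|j,k),\qquad\beta_h(j)=-\sum_kk\,c_k\,\pi_h(1|j,k).$$

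**Lemma 3.4** *The following hold in a gadget.*

*(a) The function $Q^\pi$ can be computed from $\pi$, $\varepsilon$ and the vectors $x_h^{g(\pi)}$.*

*(b) Given the law of the state-action pair at level $h$, one left query determines the law of the state at level $h+1$.*

*(c) If $g(\pi)$ is not winning, then the sum of $V^*(s)-V^\pi(s)$ over the states of level $0$ is at least $\varepsilon\kappa^H/80$.*

The hard MDP is the disjoint union of $B$ gadgets. Gadget $b\in\{1,\dots,B\}$ has scale $\varepsilon_b=T_{b-1}^{-1/2}$ and its own independent copy of $G$, conditioned on being bounded. The distribution $\mu_0$ is uniform on the $Bn$ states of level $0$.

### 3.3 Simulating a phase

Visit counts at consecutive levels are correlated, and this correlation could reveal the transitions. The next lemma bounds its effect uniformly in the batch size.

**Lemma 3.5** *Let $X_\ell,\dots,X_{H-1}$ be a Markov chain on finite sets. Suppose each pair $(X_h,X_{h+1})$ has law proportional to $u(x)v(x')\psi(x,x')$, for some $u,v\ge0$ and $|\psi-1|\le1/n$. Take any number $m$ of independent copies, and let $Z_h$ be the histogram of their values at time $h$. Then the law of $(Z_\ell,\dots,Z_{H-1})$ is within total variation $5H/n$ of the product of its marginals.*

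A player can therefore simulate a phase with one round and a few left queries. For phases that end before episode $T_{b-1}$, left queries alone suffice for gadget $b$.

Let $t_b$ be the first phase by whose end at least $T_b$ episodes have been run. This is a random variable, since phase lengths are adaptive.

**Lemma 3.6** *Fix $b\in\{1,\dots,B\}$. With probability at least $1-1/(2B)$ over the MDP and the run, no policy chosen in a phase $t\le t_{b-1}+H-1$ gives a winning guess for gadget $b$.*

### 3.4 Regret analysis

**Proof:** [Of Theorem 3.1] With probability at least $1/2$, the conclusion of Lemma 3.6 holds for all $b$. Assume this event.

Since $t_0\ge1$ and $t_B\le N\le BH$, some $b$ satisfies $t_b-t_{b-1}\le H-1$. For this $b$, the phases $1,\dots,t_b$ contain at least $T_b$ episodes, and none of their policies is winning for gadget $b$. By (1), Lemma 3.4(c) and (2),
$$\mathit{Regret}\ \ge\ T_b\,(1-\lambda)\frac{\varepsilon_b\kappa^H}{80Bn}\ \ge\ (1-\lambda)\,n^{-4H-2}K^{\alpha_B}.$$
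We have $n=640q^9+2\le q^{11}$ and $4H+2\le6H$, which gives the stated bound. By averaging, it holds with probability at least $1/2$ for some fixed MDP.

The number of states is $BHn\le q^{11}$. By (4), every occupancy $d^\pi_s$ lies between $(1-1/n)/(Bn)$ and $(1+1/n)/(Bn)$, which proves the last claim. □

## 4 Matching upper bounds

Both Monte Carlo algorithms below use the same schedule and no resets. Phase $t$ belongs to *block* $b=\lceil t/H\rceil$ and has $m_t=\lceil T_b\rceil$ episodes. The run stops as soon as $K$ episodes have been used. Since $T_B=K$, this happens by phase $(B-1)H+1\le N$.

Fix $\delta\in(0,1)$ and let $\iota=\log(3|S||A|N/\delta)$. The proofs are in Appendix B.

### 4.1 Softmax parameterization with random starts

Assume $\lambda>0$. We keep the estimator and the natural policy gradient update of Dim and Mansour, and change only the phase lengths and step sizes.

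Let $\widetilde Q^t(s,a)$ be the average return of the episodes of phase $t$ with a random start at $(s,a)$, or $0$ if there are none. Let $\widetilde A^t(s,a)=\widetilde Q^t(s,a)-\sum_{a'}\pi^t(a'|s)\widetilde Q^t(s,a')$. The policy is $\pi^t(a|s)\propto\exp(\theta^t_{s,a})$, where
$$\theta^1=0,\qquad\theta^{t+1}=\theta^t+\eta_t\widetilde A^t,\qquad\eta_t=(2HK)^t\log|A|.$$

**Theorem 4.1** *For $\lambda>0$, this Monte Carlo algorithm uses at most $N$ phases and, with probability at least $1-\delta$,*
$$\mathit{Regret}\le18BH^4\sqrt{|S||A|\iota/\lambda}\;K^{\alpha_B}.$$

Geometrically growing steps make the update an approximate policy iteration, as in Xiao (2022). The standard analysis [Bertsekas and Tsitsiklis 1996] then shows that only the errors of the last $H$ phases matter. Write $\xi(m)=3H\sqrt{|S||A|\iota/(\lambda m)}$.

**Lemma 4.2** *With probability at least $1-\delta$, for every phase $t>H$ and every state $s$,*
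$$V^*(s)-V^{\pi^t}(s)\le3H\sum_{i=1}^H\xi(m_{t-i}).$$

### 4.2 MDP without random starts

For $\lambda=0$ we combine backward policy search [Bagnell et al. 2003] with action elimination [Even-Dar et al. 2006]. The algorithm keeps active sets $A(s)$, initially equal to $A$.

**The algorithm:** Consider a block whose phases have $m$ episodes, and let $u$ be the policy that is uniform on the active sets. The $H$ phases build a deterministic policy $\hat\pi$ on the levels $h=H-1,\dots,0$, in that order.

The phase for level $h$ runs $u$ on the levels up to $h$ and $\hat\pi$ afterwards. For $s\in S_h$ and $a\in A(s)$, let $\widetilde F(s,a)$ be $|A(s)|/m$ times the sum of the returns recorded at $(s,a)$. This is the gradient estimate that Dim and Mansour use for direct parameterization. Set $\hat\pi(s)$ to an active action maximizing $\widetilde F(s,\cdot)$.

At the end of the block, remove every action with $\widetilde F(s,a)<\widetilde F(s,\hat\pi(s))-2\omega$, where $\omega=3H|S||A|^{H+1}\sqrt{\iota/m}$.

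**Theorem 4.3** *For $\lambda=0$, this Monte Carlo algorithm uses at most $N$ phases and, with probability at least $1-\delta$,*
$$\mathit{Regret}\le24BH^2|S|^2|A|^{2H}\sqrt\iota\;K^{\alpha_B}.$$

Note that $\alpha_B-1/2=1/(2^{B+1}-2)\le2^{-B}$. For $K\ge4$, taking $N=H\lceil\log_2\log_2K\rceil$ therefore gives $K^{\alpha_B}\le2\sqrt K$ in both theorems. This matches Corollary 3.2, including its leading constant.

### 4.3 Comparing returns and transitions

With random starts, the factor $H$ disappears when the algorithm sees the immediate reward and the next state.

**Proposition 4.4** *For $\lambda>0$, there is an algorithm that observes transitions, uses at most $N$ phases, and with probability at least $1-\delta$ has*
$$\mathit{Regret}\le12NH^3\sqrt{|S||A|\iota/\lambda}\;K^{\alpha_N}.$$

For example, take $N=H=10$. Every Monte Carlo algorithm has worst-case regret linear in $K$, while the same episodes allow regret $O(K^{0.5005})$ when their transitions are used.

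## 5 Conclusion and limitations

For Monte Carlo algorithms, $H$ phases buy the improvement in the regret exponent that one batch buys in a bandit. The $K^{2/3}$ rate of Dim and Mansour can be reached with $H+1$ phases. In the worst case, fewer phases give linear regret, and a better exponent needs at least $2H+1$. No choice of parameterization, step size, baseline or reset distribution avoids these thresholds.

The results are sharp in the exponent of $K$ only. The constant $q^{-66H}$ is not optimized, and the lower bound is informative only when $K$ is exponentially large in $H\log q$. We do not determine the trade-off for smaller $K$, or when the number of states is small compared with $N$ and $H$. We also do not claim that the exponents of Dim and Mansour are tight for their constant schedules.

Our MDPs have an initial distribution and Bernoulli rewards. Emulating these with a single initial state and deterministic rewards takes two additional levels, so the exact positions of the thresholds refer to the model of Section 2.

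## References

J. A. Bagnell, S. Kakade, A. Y. Ng, and J. Schneider. Policy search by dynamic programming. In *NIPS*, 2003.

Z. Bai and T. Hsing. The broken sample problem. *Probability Theory and Related Fields*, 131, 2005.

A. Barua and S. Khodadadian. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628, 2026.

M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory*, 57, 2011.

D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325, 2014.

D. Cheikhi and D. Russo. On the statistical benefits of temporal difference learning. In *ICML*, 2023.

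T. Dim and Y. Mansour. Regret minimization of tabular policy gradient. Manuscript.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. In *NeurIPS*, 2019.

J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, and T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. In *ICLR*, 2022.

S. Jiao, Y. Wu, and J. Xu. The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

E. Johnson, C. Pike-Burke, and P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. In *NeurIPS*, 2023.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.

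N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22, 1993.

G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44, 2016.

D. Qiao, M. Yin, M. Min, and Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. In *ICML*, 2022.

A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 1992.

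L. Xiao. On the convergence rates of policy gradient methods. *JMLR*, 23, 2022.

Z. Zhang, Y. Jiang, Y. Zhou, and X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. In *NeurIPS*, 2022.

## A Proofs for section 3

**Lemma A.1** *Let $X$ be Gaussian with variance at least $1$, and let $\ell$ be an affine function. Then $\Pr[|\varphi(X)-\ell(X)|\le1]\le0.8$.*

**Proof:** The density $f$ of $X$ is unimodal and bounded by $0.4$. Hence $\int|f'|\le0.8$, and the laws of $X$ and $X+1$ are within total variation $0.4$.

Split the intervals $[i,i+1)$, $i\in\mathbb Z$, into two families according to whether $\varphi$ rises or falls. The families are translates of each other by $1$, so each has probability at most $0.7$.

On one family, the slope of $\varphi-\ell$ is at least $40$ in absolute value. In each of its intervals, the set $\{|\varphi-\ell|\le1\}$ has length at most $1/20$. Also,
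$$\sum_i\sup_{[i,i+1]}f\le\int f+\int|f'|\le1.8.$$
The probability is therefore at most $0.7+1.8/20\le0.8$. □

**Lemma A.2** *Let $L\subseteq\mathbb R^W$ be a subspace of dimension at most $q$, and let $z\sim\mathcal N(0,I-\Pi_L)$. Fix $\bar x\in\mathbb R^W$ and $\sigma\ge1$. Let $v^i=\beta^i+\gamma^i\circ z$ for $1\le i\le d$, where $d\le q$ and the vectors $\beta^i,\gamma^i$ are fixed. Then*
$$\Pr\big[\exists v\in\mathrm{span}(v^1,\dots,v^d):\ \|\varphi(\bar x+\sigma z)-v\|_\infty\le1\big]\le10^{-q}.$$

**Proof:** Let $J$ index the $q^2$ smallest diagonal entries of $\Pi_L$. These entries sum to at most $q^2\cdot q/W=1/2$. The covariance $I-(\Pi_L)_{JJ}$ of $z_J$ thus has eigenvalues at most $1$ and determinant at least $1/2$. So the density of $z_J$ is at most $\sqrt2$ times the standard Gaussian density. We keep only the coordinates in $J$ and, at the cost of this factor, treat them as independent standard Gaussians.

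The event implies that the polyhedron
$$\Big\{w\in\mathbb R^d:\ \Big|\varphi(\bar x_j+\sigma z_j)-\sum_iw_iv^i_j\Big|\le1\ \text{ for all }j\in J\Big\}$$
is nonempty. A minimal face of a nonempty polyhedron in $\mathbb R^d$ is the full solution set of at most $d$ of its inequalities, taken as equalities [Schrijver 1986, Theorem 8.4]. There are at most $(2q^2+1)^q$ choices of such inequalities.

Fix one choice, and let $w$ be the least-norm solution of its equalities, if they have a solution. This $w$ depends on at most $q$ specified coordinates of $z$. Condition on them. For every other $j$, the sum $\sum_iw_iv^i_j$ is a fixed affine function of $\bar x_j+\sigma z_j$. By Lemma A.1, the constraints for these $j$ hold independently, each with probability at most $0.8$.

A union bound gives probability at most $\sqrt2\big((2q^2+1)\,0.8^{q-1}\big)^q$. This is at most $10^{-q}$ for $q\ge100$. □

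**Proof:** [Of Lemma 3.3] By adding empty rounds at the end, we may assume there are exactly $H-1$ rounds. For $1\le h\le H$, let $U_h$ be the span of the vectors $y^g_h$ over the guesses of the first $H-h$ rounds. Let $E_h$ be the event that $y^*_h$ has Euclidean distance at least $1$ from $U_h$. The event $E_H$ always holds, since $U_H=\{0\}$.

Fix $0\le h<H$. Stop the game when round $H-h$ has been submitted but not answered. For $h=0$, stop at the output. Condition on the player's randomness, on all matrices other than $G_h$, and on all answers so far. This fixes $y^*_{h+1}$, the space $U_{h+1}$, and $y^g_{h+1}$ for every submitted guess.

Given the other matrices, the interaction so far is a sequence of adaptive linear measurements of $G_h$. They are products $u^\top G_h$, with the vectors $u$ spanning a space $L$ of dimension at most $q$, and products $G_hy$, with the vectors $y$ spanning $U_{h+1}$. All other answers are functions of these products.

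The projections of a standard Gaussian onto a subspace and onto its orthogonal complement are independent. Applying this after each measurement shows that, conditionally,
$$G_h=\bar G+(I-\Pi_L)\,G'\,(I-\Pi_{U_{h+1}})$$
in law, where $\bar G$ is fixed and $G'$ is a standard Gaussian matrix.

Suppose $E_{h+1}$ holds. Write $(I-\Pi_{U_{h+1}})y^*_{h+1}=\sigma e$, with $\|e\|_2=1$ and $\sigma\ge1$. Condition further on $G'(I-ee^\top)$, which is independent of $G'e$. Then
$$G_h=\hat G+ze^\top,\qquad x^*_h=\hat Gy^*_{h+1}+\sigma z,$$
where $\hat G$ is fixed and $z=(I-\Pi_L)G'e\sim\mathcal N(0,I-\Pi_L)$.

First let $h\ge1$. Each of the at most $Hp\le q$ vectors spanning $U_h$ equals
$$y^g_h=\beta_h+\gamma_h\circ\big(\hat Gy^g_{h+1}+(e^\top y^g_{h+1})\,z\big),$$
which has the form required in Lemma A.2. Since $\|\cdot\|_\infty\le\|\cdot\|_2$, that lemma gives $\Pr[E_{h+1}\setminus E_h]\le10^{-q}$.

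Now let $h=0$. For each output, $\beta_0+\gamma_0\circ x^*_0$ has the same form. So on $E_1$, each output is winning with conditional probability at most $10^{-q}$.

The total winning probability is at most $(H-1+q)10^{-q}\le2^{-q}$. □

**Proof:** [Of Lemma 3.4] (a) Write $x_h,y_h$ for the vectors of the guess $g(\pi)$. Let $C_{H-1}=1/2$, and for $h<H-1$ let $C_h$ be the average of $V^\pi$ over level $h+1$. We claim that at level $h$,
$$Q^\pi(s,a)=C_h+\varepsilon\kappa^{H-h}f_{x_h}(s,a).\tag{5}$$

At level $H-1$ this is the definition of the rewards. Suppose it holds at level $h+1$. On that level $V^\pi=C_{h+1}+\varepsilon\kappa^{H-h-1}v$, where
$$v(\ominus)=0,\qquad v(\oplus)=1,\qquad v(i,l)=\pi_{h+1}(1|i,l)\,(x_{h+1}(i)-l).$$
By the definition of $g(\pi)$, we have $\sum_lc_lv(i,l)=y_{h+1}(i)$. Since the rows of $\Gamma_h$ sum to zero,
$$Q^\pi(s,a)=C_h+\varepsilon\kappa^{H-h}\sum_{s'}\Gamma_h(s'|s,a)v(s').$$
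The sum equals $(G_hy_{h+1})(j)-k$ at the pair $((j,k),1)$, equals $1$ at $\oplus$, and vanishes otherwise. This proves (5), which computes $Q^\pi$ backward from the last level.

(b) Let $d$ be the given law, and let $u(j)=\sum_kd((j,k),1)$. The next state is $(i,l)$ with probability $1/n+\kappa c_l(u^\top G_h)(i)$. The probability of $\oplus$ does not involve $G_h$, and $\ominus$ has the remaining mass.

(c) Let $\pi^*$ be optimal at every state. We show by backward induction that the vectors of $g(\pi^*)$ are $x^*_h$ and $y^*_h$. If $y_{h+1}=y^*_{h+1}$, then $x_h=x^*_h$. Boundedness of $G$ gives $|x^*_h(j)|\le40W^2=R$. By (5) and optimality,
$$\pi^*_h(1|j,k)\,(x^*_h(j)-k)=(x^*_h(j)-k)_+.$$
So (3) gives $y_h=\varphi(x^*_h)=y^*_h$, completing the induction.

For an arbitrary policy $\pi$, define
$$\Delta_{jk}=(x^*_0(j)-k)_+-\pi_0(1|j,k)\,(x^*_0(j)-k)\ \ge0.$$
At the state $s=(j,k)$ of level $0$,
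$$V^*(s)-V^\pi(s)\ge V^*(s)-\sum_a\pi(a|s)Q^*(s,a)=\varepsilon\kappa^H\Delta_{jk}.$$
By (3), coordinate $j$ of $\varphi(x^*_0)-\beta_0-\gamma_0\circ x^*_0$ equals $\sum_kc_k\Delta_{jk}$. If $g(\pi)$ is not winning, this exceeds $1$ in absolute value for some $j$. Since $|c_k|\le80$, we get $\sum_k\Delta_{jk}\ge1/80$ for that $j$. All other states contribute nonnegative terms. □

We use the following result, which is the equal sample size case of Theorem 1 in Jiao et al. (2025).

**Theorem A.3 (Bai and Hsing (2005))** *Let $(X,X')$ be a pair on finite sets, and let $1=\sigma_0\ge\sigma_1\ge\cdots$ be the singular values of its conditional expectation operator. Thus $\chi^2=\sum_{k\ge1}\sigma_k^2$ is the chi-square divergence of its law from the product of its marginals. Given $m$ independent copies, let $\chi_m^2$ be the same divergence for the histogram of the $X$ values and the histogram of the $X'$ values. Then $1+\chi_m^2$ is the coefficient of $\zeta^m$ in $\prod_{k\ge0}(1-\zeta\sigma_k^2)^{-1}$.*

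**Proof:** [Of Lemma 3.5] Fix $h$, and normalize $u$ and $v$ to be probability vectors. The ratio of the law of $(X_h,X_{h+1})$ to the product of its marginals is
$$\frac{\psi(x,x')\;\mathbb E_{u\otimes v}\psi}{\mathbb E_v\psi(x,\cdot)\;\mathbb E_u\psi(\cdot,x')}.$$
Each of the four factors is within $1/n$ of $1$. Since $n\ge20$, the ratio is within $5/n$ of $1$, so $\chi^2\le25/n^2$.

Because $\sigma_0=1$, the coefficient in Theorem A.3 is a partial sum of the coefficients of $\prod_{k\ge1}(1-\zeta\sigma_k^2)^{-1}$. Therefore
$$1+\chi_m^2\le\prod_{k\ge1}(1-\sigma_k^2)^{-1}\le\frac1{1-\chi^2}.$$
The law of $(Z_h,Z_{h+1})$ is thus within total variation $\frac12\sqrt{\chi_m^2}\le5/n$ of the product of its marginals.

The histograms form a Markov chain. So making $Z_{h+1}$ independent of $(Z_\ell,\dots,Z_h)$ changes the law of $(Z_\ell,\dots,Z_{h+1})$ by the same distance. Summing over $h$ proves the lemma. □

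**Proof:** [Of Lemma 3.6] Condition on all gadgets other than $b$. Follow the run until the batches of phase $\min(N,t_{b-1}+H-1)$ have been chosen. Call phase $t$ *early* if $t<t_{b-1}$. Whether a phase is early is known once its batches are chosen. We modify the run twice, with error bounds that hold for every fixed bounded $G$ in gadget $b$.

*Removing the early rewards.* In early phases, replace the final rewards of gadget $b$ by fair coins. These phases contain fewer than $T_{b-1}$ episodes. We have $\mathrm{KL}(\mathrm{Ber}(\frac12+x)\,\|\,\mathrm{Ber}(\frac12))\le4x^2$. By the chain rule, the divergence between the two runs is at most $4T_{b-1}\varepsilon_b^2/n^2=4/n^2$. By Pinsker's inequality, their total variation distance is at most $2/n$.

*Decoupling the levels.* Group the episodes of each phase into classes by tag, gadget and final reward $Y$. Given the class labels, the episodes are independent, and identically distributed within each class. Every record of an episode carries the same return $Y$. So the multiset of records is determined by the histograms of state-action pairs of each class at each level.

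Fix a class in gadget $b$. Let $d_h$ be the law of the pair at level $h$ given the tag and the gadget. Conditioned also on $Y$, the pairs of an episode form a Markov chain, and consecutive pairs have law proportional to
$$d_h(s,a)\cdot\pi(a'|s')\Pr[Y|s',a']\cdot nP(s'|s,a).$$
By (4), Lemma 3.5 applies. Replace the histograms of this class by independent histograms with the same marginals. Gadget $b$ has at most $6Hp$ classes per phase. Coupling phase by phase, the replacements change the law of the run by at most $30NH^2p/n$.

*Simulation by a player.* The modified run depends on $G$ only through the laws $d_h$ and the probabilities $\Pr[Y=1|s,a]$. Indeed, these determine the class probabilities, and each histogram is multinomial with probabilities proportional to $d_h(s,a)\Pr[Y|s,a]$.

The start distributions are known. By Lemma 3.4(b), a player can compute all the laws $d_h$ with at most $3HpN\le q$ left queries per level. In early phases, $\Pr[Y=1|s,a]=1/2$. In any other phase it equals $Q^\pi(s,a)$, and by Lemma 3.4(a) one round provides this for all batches of the phase. At most $H-1$ such phases are completed before we stop.

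The player therefore simulates the modified run and outputs the guesses of its at most $Np\le q$ policies. If it computes an invalid probability, which can happen only for unbounded $G$, it halts with no output. By Lemma 3.3, conditioned on boundedness, some output is winning with probability at most $2^{1-q}$.

In the original run the probability is at most
$$2^{1-q}+\frac{32NH^2p}{n}\le2^{1-q}+q^{-7}\le\frac1{2B}.\qquad□$$

**Proof:** [Of Corollary 3.2] We may assume $N\le H\log_2\log_2K$. Then $q^{66H}$ and the number of states in Theorem 3.1 are $(\log\log K)^{O(1)}$. Comparing the two regret bounds gives $K^{1/(2^{B+1}-2)}\le(\log K)^{O(1)}$. Hence $B\ge\log_2\log_2K-O(\log\log\log K)$. The claim follows from $N>H(B-1)$. □

## B Proofs for section 4

**Lemma B.1** *Let $\lambda>0$. Consider $m$ regular episodes run with one policy, and a fixed function of an episode with values in $[0,H]$. With probability at least $1-\delta/N$, for every $(s,a)$, its average over the episodes with a random start at $(s,a)$ is within $\xi(m)$ of its conditional mean. Empty averages may be set to any value in $[0,H]$.*

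**Proof:** Let $\nu=\lambda m/(|S||A|)$. If $\nu\le9\iota$, then $\xi(m)\ge H$ and the claim is trivial.

Otherwise, by the Chernoff bound, a given pair has at least $\nu/2$ random starts except with probability $e^{-\nu/8}\le e^{-\iota}$. Given that many starts, Hoeffding's inequality bounds the error by $H\sqrt{\iota/\nu}\le\xi(m)$, except with probability $2e^{-\iota}$. The total failure probability is at most $3|S||A|e^{-\iota}=\delta/N$. □

**Proof:** [Of Lemma 4.2] By Lemma B.1, with probability at least $1-\delta$ we have $\|\widetilde Q^t-Q^{\pi^t}\|_\infty\le\xi(m_t)$ in every completed phase. Assume this event.

Up to a constant depending on $s$, we have $\theta^{t+1}_{s,a}=\sum_{i\le t}\eta_i\widetilde Q^i(s,a)$. The mean of a vector under its softmax distribution is within $\log|A|$ of its maximum. Since $0\le\widetilde Q^i\le H$,
$$\max_a\widetilde Q^t(s,a)-\sum_a\pi^{t+1}(a|s)\widetilde Q^t(s,a)\le\frac{\log|A|+H\sum_{i<t}\eta_i}{\eta_t}\le\frac1K\le\xi(m_t).$$
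Therefore
$$\sum_a\pi^{t+1}(a|s)Q^{\pi^t}(s,a)\ge\max_aQ^{\pi^t}(s,a)-3\xi(m_t).\tag{6}$$

The maximum in (6) is at least $V^{\pi^t}(s)$. Backward induction then gives $V^{\pi^{t+1}}\ge V^{\pi^t}-3(H-h)\xi(m_t)$ on level $h$. Hence $Q^{\pi^{t+1}}\ge Q^{\pi^t}-3(H-1)\xi(m_t)$. Using (6) again,
$$V^{\pi^{t+1}}(s)\ge\max_aQ^{\pi^t}(s,a)-3H\xi(m_t).$$

Let $e^t_h=\max_{s\in S_h}(V^*(s)-V^{\pi^t}(s))$ and $e^t_H=0$. The last inequality implies $e^{t+1}_h\le e^t_{h+1}+3H\xi(m_t)$. Iterating at most $H$ times proves the lemma. □

**Proof:** [Of Theorem 4.1] Block $b$ has at most $2HT_b$ episodes. Block $1$ thus costs at most $2H^2T_1=2H^2K^{\alpha_B}$.

A phase of block $b\ge2$ is preceded by $H$ completed phases of at least $T_{b-1}$ episodes each. By Lemma 4.2 and (2), the block costs at most
$$2HT_b\cdot3H^2\xi(T_{b-1})=18H^4\sqrt{|S||A|\iota/\lambda}\;K^{\alpha_B}.$$
Summing over the blocks gives the bound. □

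**Proof:** [Of Theorem 4.3] Consider a completed block with phases of $m$ episodes. Let $d=d^u$ and $\epsilon=H|A|\sqrt{\iota/m}$, so that $\omega=3|S||A|^H\epsilon$.

The estimate $\widetilde F(s,a)$ is an average of $m$ independent variables in $[0,H|A|]$, with mean $F(s,a)=d_sQ^{\hat\pi}(s,a)$. Here $Q^{\hat\pi}(s,a)$ involves only levels on which $\hat\pi$ is already fixed. By Hoeffding's inequality, with probability at least $1-\delta$, every estimate in every completed block is within its $\epsilon$ of its mean. Assume this event.

Fix a deterministic optimal policy $\pi^*$, and assume inductively that its actions are active at the start of the block. Define
$$\mathcal E_h=\sum_{s\in S_h}d_s\big(V^*(s)-V^{\hat\pi}(s)\big),\qquad\Delta(s,a)=d_s\big(Q^*(s,a)-Q^{\hat\pi}(s,a)\big)\ge0,$$
with $\mathcal E_H=0$. Since $u(a|s)\ge1/|A|$ for active actions,
$$\sum_{s\in S_h}\sum_{a\in A(s)}\Delta(s,a)\le|A|\,\mathcal E_{h+1}.\tag{7}$$

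The choice of $\hat\pi(s)$ gives $d_s(V^*(s)-V^{\hat\pi}(s))\le\Delta(s,\pi^*(s))+2\epsilon$. Thus $\mathcal E_h\le|A|\mathcal E_{h+1}+2\epsilon|S_h|$, and so $\mathcal E_h\le2\epsilon|S||A|^{H-1}$. By (7), every active pair satisfies
$$|\widetilde F(s,a)-d_sQ^*(s,a)|\le\epsilon+2\epsilon|S||A|^H\le\omega.$$
Hence $\pi^*(s)$ survives, and every surviving action has $d_s(V^*(s)-Q^*(s,a))\le4\omega$.

Every policy $\pi$ of the next block uses only surviving actions. So $\pi(a|s)\le|A|u(a|s)$, and therefore $d^\pi_s\le|A|^{H-1}d_s$. The performance difference identity gives
$$V^*(\mu_0)-V^\pi(\mu_0)=\sum_{s,a}d^\pi_s\pi(a|s)\big(V^*(s)-Q^*(s,a)\big)\le12H|S|^2|A|^{2H}\sqrt{\iota/m}.$$

By (2), each block $b\ge2$ costs at most $24H^2|S|^2|A|^{2H}\sqrt\iota\,K^{\alpha_B}$. Block $1$ costs at most $2H^2K^{\alpha_B}$. Summing over the blocks gives the bound. □

**Proof:** [Of Proposition 4.4] Define the grid $T_t$ with $N$ in place of $B$. Give phase $t$ a total of $m_t=\lceil T_t\rceil$ episodes, stopping after $K$ episodes. After each phase, form the empirical MDP from the first steps of its random starts, filling in unsampled pairs arbitrarily. In the next phase, run a policy that is optimal at every state of this MDP.

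Apply Lemma B.1 to the first reward plus $V^*$ of the next state. With probability at least $1-\delta$, in every completed phase the empirical Bellman backup of $V^*$ is within $\xi(m_t)$ of $Q^*$. By backward induction, the empirical optimal action values are within $H\xi(m_t)$ of $Q^*$. Their greedy policy loses at most $2H^2\xi(m_t)$ per episode.

Each phase $t\ge2$ therefore costs at most
$$2T_t\cdot2H^2\xi(T_{t-1})=12H^3\sqrt{|S||A|\iota/\lambda}\;K^{\alpha_N}.$$
The first phase costs at most $2HK^{\alpha_N}$. Summing over the phases gives the bound. □
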